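# Recession Cones of Convex Approximations and Differentiability Almost Everywhere in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which recession cones of convex first-order approximations force a mapping from $\mathbb R^n$ to $\mathbb R^m$, $n\ge2$, to be differentiable at almost every point where it has such an approximation. The mapping need not be measurable, and the approximation may vary arbitrarily with the point. The same criterion governs second-order Taylor expansions, for convex second-order approximations whose first-order part is the Fréchet derivative. For $m=n$, invertibility of all nonzero recession matrices suffices exactly when $n\notin\{2,4,8\}$. The first-order results follow from a Denjoy–Young–Saks alternative for arbitrary vector-valued mappings.

**Key Words.** First and second-order approximations, recession cones, Stepanov theorem, Denjoy–Young–Saks theorem, nonsingular bilinear mappings.

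## 1. Introduction

Let $n\ge2$ and let $g:\mathbb R^n\to\mathbb R^m$ be any mapping. The approximations of Jourani and Thibault (Ref. 1) and of Allali and Amahroq (Ref. 2) replace the derivatives of $g$ by sets of linear or bilinear mappings. Khanh and Tuan (Ref. 3) obtain optimality conditions for discontinuous data by allowing unbounded approximations $A$ and working with their recession cones $A_\infty$. By Stepanov's theorem, $g$ is differentiable at almost every point where it has a first-order approximation with $A_\infty=\{0\}$. We ask:

*Which recession cones of convex approximations force differentiability almost everywhere?*

They are exactly the cones $K$ whose images $Kh$ have no common nonzero vector as $h$ runs over the regular directions of Definition 2.2. The same answer holds at the second order when the first-order part is the derivative (Theorem 4.3). Both $g$ and the dependence of $A$ on the point are arbitrary.

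The first-order sufficient condition for efficiency in Ref. 3 requires the nonzero elements of $A_\infty$ to be injective. For convex $A$ and $m=n$, this requirement forces differentiability almost everywhere in every dimension except $2$, $4$ and $8$ (Theorem 4.4).

Earlier work follows two lines. For scalar functions, the Denjoy–Young–Saks theory shows that a one-sided bound along an open cone of directions has strong consequences almost everywhere; see Refs. 4-6. It applies to $\langle\lambda,g\rangle$ only if this function has such a bound, which fails for every $\lambda\ne0$ already for the cone of Example 2.2.

The second line treats vector-valued mappings that satisfy one fixed global condition. Monotone mappings are differentiable almost everywhere (Ref. 7), and Ref. 8 relates mappings that are monotone for a nonquadratic cost to mappings of bounded deformation. Singular integrals give approximate or $L^p$ differentiability when an elliptic operator sends $g$ to a measure (Refs. 9-11).

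We borrow from the second line the passage from one-sided bounds to $L^1$ bounds and then to singular integrals. Our bounds, however, hold only on an arbitrary set, and their coefficients change from point to point. Freezing the coefficients creates an error proportional to the very increment that must be estimated. Theorem 3.1 absorbs this error by a stopping argument, in the spirit of the perturbation method of Ref. 12, and by averaging mollifications over many scales. To our knowledge, neither this stability result nor the resulting vector-valued alternative (Theorem 4.1) was known.

Section 2 contains the definitions and the convex analysis. Section 3 proves the main estimate, and Section 4 derives the differentiability theorems.

## 2. Approximations and Their Recession Cones

We write $S$ and $S'$ for the unit spheres of $\mathbb R^n$ and $\mathbb R^m$, $\sigma$ for normalized surface measure on $S$, and $U(x,r)$ for an open ball. The Lebesgue outer measure of $E$ is $|E|$, and $t^-=\max(-t,0)$. Test functions are smooth and compactly supported.

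Throughout, $k\in\{1,2\}$. Let $\mathcal M_1$ be the space of linear mappings from $\mathbb R^n$ to $\mathbb R^m$, and $\mathcal M_2$ that of bilinear mappings from $\mathbb R^n\times\mathbb R^n$ to $\mathbb R^m$. Both carry Euclidean norms. For $M\in\mathcal M_k$, $M[h]$ means $Mh$ or $M(h,h)$, and $A[h]=\{M[h]:M\in A\}$. Let $\mathcal P_k$ be the space of polynomial mappings of degree less than $k$, and put
$$\omega(x,r)=\min_{p\in\mathcal P_k}\ \sup_{U(x,r)}|g-p|.$$
We call $g$ *differentiable of order $k$* at $x$ if $g(x+z)=q(z)+o(|z|^k)$ for a polynomial $q$ of degree at most $k$ with $q(0)=g(x)$.

**Definition 2.1** See Refs. 1-3. A set $A\subseteq\mathcal M_1$ is a *1-approximation* of $g$ at $x$ if
$$g(x+z)-g(x)\in A[z]+o(|z|).$$
A set $A\subseteq\mathcal M_2$ is a *2-approximation* of $g$ at $x$ if the Fréchet derivative $g'(x)$ exists and
$$g(x+z)-g(x)-g'(x)z\in A[z]+o(|z|^2).$$
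The *recession cone* $A_\infty$ consists of all limits of sequences $t_iM_i$ with $M_i\in A$ and $t_i\to0^+$.

In the terminology of Ref. 3, these conditions say that $A$ is a first-order approximation, respectively that $(\{g'(x)\},A)$ is a second-order approximation. If $A$ is nonempty and convex, then $A_\infty$ is a closed convex cone and $\operatorname{cl}A+A_\infty=\operatorname{cl}A$.

**Definition 2.2.** Let $K\subseteq\mathcal M_k$ be a closed convex cone and $V=K\cap(-K)$.

(i) A direction $h\in S$ is *regular* if it maximizes $\dim V[h]$ and every $M\in K$ with $M[h]=0$ belongs to $V$.

(ii) $K$ is *canceling* if for each $a\in S'$ there is a regular $h$ with $a\notin K[h]$.

The name is taken from Van Schaftingen's condition on symbols of differential operators (Ref. 13), which has the same form when $K$ is a subspace and all directions are regular.

**Example 2.1.** The cone $\{0\}$ is canceling. So is the cone of nonnegative diagonal $2\times2$ matrices, which is the recession cone in Example 2.3 of Ref. 3. For $k=2$ and $m=1$, the ray generated by the form $h_1^2-h_2^2$ is canceling. The ray generated by $h_1^2$, which occurs in Example 2.5 of Ref. 3, is not.

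**Example 2.2.** Let $T$ be an invertible $n\times n$ matrix and $K=\mathbb RT$. This cone is canceling. Yet, for any $\lambda\neq0$, we have $\langle\lambda,K[h]\rangle=\mathbb R$ for all $h$ outside a hyperplane.

We therefore let the scalarizing vector depend on the direction.

**Definition 2.3.** A *multiplier* is a Borel mapping $\xi:S\to\mathbb R^m$ with $|\xi|\le1$ and
$$\gamma(\xi):=\min_{a\in S'}\int_S\langle\xi(h),a\rangle^-\,d\sigma(h)>0.$$

**Proposition 2.1.** Let $A\subseteq\mathcal M_k$ be nonempty and convex, with $A_\infty$ canceling. Then there is a Lipschitz multiplier $\xi$ such that $\xi(-h)=(-1)^k\xi(h)$ and $\langle\xi(h),M[h]\rangle$ is bounded below on $S\times A$.

**Proof.** Write $K=A_\infty=V+K_0$, where $K_0=K\cap V^\perp$ is closed and pointed. Fix $a\in S'$ and a regular $h_0$ with $a\notin K[h_0]$. The orthogonal projection $\pi(h)$ onto $V[h]^\perp$ is smooth near $h_0$, since $\dim V[h]$ is constant there.

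If $M\in K_0$ and $\pi(h_0)M[h_0]=0$, then $(M-M')[h_0]=0$ for some $M'\in V$. Regularity gives $M\in V$, so $M=0$. Hence the cone $\pi(h_0)K_0[h_0]$ is closed and pointed. It does not contain $\pi(h_0)a$. Thus some $\lambda$ is negative at $\pi(h_0)a$ and positive at all nonzero elements of this cone.

Put $\zeta(h)=\pi(h)\lambda$. There is $c>0$ such that, for $h$ in a small cap around $h_0$ and $a'$ in a neighborhood of $a$,
$$\langle\zeta(h),a'\rangle<0,\qquad \langle\zeta(h),V[h]\rangle=\{0\},\qquad \langle\zeta(h),M[h]\rangle\ge c|M|\quad(M\in K_0).$$
The projection of $A$ onto $V^\perp$ lies in $\operatorname{cl}A$, so its recession cone lies in $K_0$. Its elements of large norm therefore satisfy $\langle\zeta(h),M[h]\rangle\ge0$ on the cap. Consequently $\langle\zeta(h),M[h]\rangle$ is bounded below for $M\in A$ and $h$ in the cap.

Finitely many of these neighborhoods cover $S'$. Since $n\ge2$, the corresponding caps contain smaller caps which, together with their antipodes, are pairwise disjoint. Multiply each $\zeta$ by a nonnegative smooth bump supported in its smaller cap, extend by the required parity, add the results and normalize. □

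We need two known results.

**Lemma 2.1** See Ref. 14 and Theorem 4.6 of Ref. 15. An arbitrary mapping $g$ is differentiable of order $k$ at almost every $x$ where $\omega(x,r)=O(r^k)$ as $r\to0$.

The usual hypothesis is that $g(y)-p(y)=O(|y-x|^k)$ for some $p\in\mathcal P_k$. It follows from ours by taking for $p$ the limit of the minimizing polynomials on $U(x,2^{-j})$.

**Lemma 2.2** See Section 3 of Ref. 16. Let $R$ be a Fourier multiplier operator whose matrix symbol is smooth off the origin and homogeneous of degree $0$. Let $\Psi$ be a matrix-valued test function and $\Psi_r=r^{-n}\Psi(\cdot/r)$. There is $C$ such that, for all test functions $f$ and all $\lambda>0$,
$$\Big|\Big\{\sup_{r>0}|\Psi_r*Rf|>\lambda\Big\}\Big|\le C\|f\|_{L^1}/\lambda .$$

## 3. One-Sided Bounds on Differences

Put
$$\Delta^1_zg(x)=g(x+z)-g(x),\qquad \Delta^2_zg(x)=g(x+z)-2g(x)+g(x-z).$$
Let $\xi$ be a multiplier, let $F\subseteq\mathbb R^n$ and $e:S\to[0,1]$ be Borel, and let $L,t_0>0$. We study the condition
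$$\langle\xi(h),\Delta^k_{th}g(x)\rangle\ge-e(h)|\Delta^k_{th}g(x)|-Lt^k\qquad(x\in F,\ h\in S,\ 0<t<t_0).\tag{1}$$
In this section, $c$ and $C$ denote positive constants depending only on $n,m,k$ and $\xi$. A test function $\psi$ with values in $\mathbb R^m$ is *admissible* if it is supported in $U(0,3)$ and orthogonal to $\mathcal P_k$. We write
$$\psi(g;x,r)=\int\langle\psi(z),g(x+rz)\rangle\,dz,\qquad T_\psi g(x)=\sup_{r>0}r^{-k}|\psi(g;x,r)|.$$

**Lemma 3.1.** For each admissible $\psi$ there is $C_\psi$ such that, for all test functions $v$ and all $\lambda>0$,
$$|\{T_\psi v>\lambda\}|\le\frac{C_\psi}{\lambda}\int_S\int_{\mathbb R^n}|\langle\xi(h),\partial_h^kv(y)\rangle|\,dy\,d\sigma(h).$$

**Proof.** Consider the seminorm $M\mapsto\int|\langle\xi(h),M[h]\rangle|\,d\sigma$ on $\mathcal M_k$, and let $\Pi$ be the orthogonal projection along its kernel. Then $\|\Pi\nabla^kv\|_{L^1}$ is at most $C$ times the double integral above.

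For $a\ne0$ and $\eta\ne0$, the seminorm of $a\otimes\eta^{\otimes k}$ is
$$\int|\langle\xi(h),a\rangle|\,|\langle\eta,h\rangle|^k\,d\sigma>0.$$
Hence $\mathbb A(\eta):a\mapsto\Pi(a\otimes\eta^{\otimes k})$ is injective. It follows that $\nabla^kv=R(\Pi\nabla^kv)$, where $R$ has the symbol
$$M\mapsto\big((\mathbb A(\eta)^*\mathbb A(\eta))^{-1}\mathbb A(\eta)^*M\big)\otimes\eta^{\otimes k}.$$
This symbol is smooth off the origin and homogeneous of degree $0$.

Since its moments of order less than $k$ vanish, $\psi$ is a sum of $k$th derivatives of test functions. Integration by parts gives $r^{-k}\psi(v;x,r)=\Psi_r*\nabla^kv(x)$ for a test function $\Psi$. Now apply Lemma 2.2. □

**Lemma 3.2.** There are admissible $\psi_1,\dots,\psi_q$ and $\varepsilon_0>0$, depending only on $\xi$ and $k$, with the following property. Let $g$ be a bounded Borel mapping satisfying (1), with $\int e\,d\sigma\le\varepsilon_0$. If $r<t_0$ and $|U(x,3r)\setminus F|\le\varepsilon_0r^n$, then
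$$\omega(x,r)\le C\max_l|\psi_l(g;x,r)|+\tfrac1{400}\,\omega(x,3r)+CLr^k.$$

**Proof.** After rescaling and subtracting a polynomial, we may assume that $x=0$, $r=1$ and $|g|\le\omega_0:=\omega(0,3)$ on $U(0,3)$.

The vectors $\int w\xi\,d\sigma$, with $w\ge0$ bounded and Borel, form a convex cone. Since $\gamma(\xi)>0$, this cone lies in no half-space, so it equals $\mathbb R^m$. For each of the $2m$ signed coordinate vectors $\nu$, fix $w$ with $\int w\xi\,d\sigma=\nu$. For $y\in U(0,1)$, put
$$I(g,y)=\frac1{|U(0,1)|}\int_{U(0,1)}w\Big(\frac z{|z|}\Big)\Big\langle\xi\Big(\frac z{|z|}\Big),\Delta_z^kg(y-z)\Big\rangle dz.$$
Expanding the difference gives
$$I(g,y)=\langle\nu,g(y)\rangle-\int\langle\kappa_\nu(z-y),g(z)\rangle\,dz,$$
where $\kappa_\nu$ is bounded, independent of $g$, and zero outside $U(0,2)$. Use (1) when $y-z\in F$, and $|\Delta^k_zg(y-z)|\le4\omega_0$ in all cases. This gives $I(g,y)\ge-C(L+\varepsilon_0\omega_0)$.

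Let $Q$ be the orthogonal projection of $L^2(U(0,3);\mathbb R^m)$ onto $\mathcal P_k$. As $I(\cdot,y)$ vanishes on $\mathcal P_k$,
$$\langle\nu,(g-Qg)(y)\rangle=I(g,y)+\int_{U(0,3)}\big\langle(\mathrm{Id}-Q)\kappa_\nu(\cdot-y),g\big\rangle.$$
The functions $(\mathrm{Id}-Q)\kappa_\nu(\cdot-y)$, $|y|\le1$, form a compact subset of the annihilator of $\mathcal P_k$ in $L^1(U(0,3);\mathbb R^m)$. Admissible functions are dense in this annihilator. Given $\delta>0$, choose finitely many of them forming a $\delta$-net for the compact set. Using all the vectors $\nu$, we obtain
$$\omega(0,1)\le\sqrt m\,\Big(\max_l|\psi_l(g;0,1)|+\delta\omega_0+C(L+\varepsilon_0\omega_0)\Big).$$
It remains to take $\delta$ and $\varepsilon_0$ small. □

**Theorem 3.1.** For each multiplier $\xi$ there is $\varepsilon(\xi)\in(0,\gamma(\xi))$ with the following property. If a bounded Borel mapping $g$ satisfies (1) and $\int e\,d\sigma\le\varepsilon(\xi)$, then $\omega(x,r)=O(r^k)$ as $r\to0$ for almost every $x\in F$.

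**Proof.** We shall choose an integer $\Lambda\ge64$, then $\theta\in(0,1/8)$, and then $\varepsilon=\varepsilon(\xi)$. The constants $c,C$ do not depend on these parameters, while $C_\Lambda$ may depend on $\Lambda$.

*Step 1. Normalization.* Suppose that the conclusion fails on a set $N\subseteq F$ with $|N|>0$. By the density theorem, after decreasing $N$ and $t_0$ we have
$$|U(x,r)\setminus F|\le\varepsilon r^n\qquad(x\in N,\ r<t_0).\tag{2}$$
Magnify a small ball around a point of outer density of $N$, and divide $g$ by a large constant. We may then assume that
$$|g|\le1,\qquad L=1,\qquad t_0=20,\qquad N\subseteq U(0,1),\qquad |N|\ge\tfrac12|U(0,1)|.$$

*Step 2. Stopping radii and smoothing.* For $x\in N$, let $r(x)$ be the largest $r\in2^{\mathbb Z}$ with $\omega(x,r)>\Lambda r^k$. It exists, it is at most $1/8$, and
$$\omega(x,r)\le4\Lambda r^k\qquad(r\ge r(x)).\tag{3}$$
The Vitali covering lemma gives finitely many $x_i\in N$, with radii $r_i=r(x_i)$, such that the balls $U(x_i,8r_i)$ are disjoint and $\sum r_i^n\ge c$. Define
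$$\tau(y)=\min_i\,(r_i+|y-x_i|).$$
This function is positive and 1-Lipschitz, and $\tau<5$ on $U(0,3)$. The ball $U(y,\tau(y))$ lies in $U(x_i,2\tau(y))$ for the minimizing index $i$. Hence (2) and (3) give, for $y\in U(0,3)$ and $\tau=\tau(y)$,
$$\omega(y,\tau)\le16\Lambda\tau^k,\qquad|U(y,\tau)\setminus F|\le2^n\varepsilon\tau^n.\tag{4}$$

Take a smooth partition of unity $(\varphi_j)_{j\in\mathbb Z}$ with
$$\operatorname{supp}\varphi_j\subseteq\{2^{j-1}<\tau<2^{j+2}\},\qquad|\nabla\varphi_j|\le C2^{-j},\qquad|\nabla^2\varphi_j|\le C4^{-j}.$$
Let $\rho\ge0$ be an even mollifier supported in $U(0,1)$, and write $g_t=g*\rho_t$. This operation fixes $\mathcal P_k$. Put
$$G_j=\frac1\Lambda\sum_{l=\Lambda+1}^{2\Lambda}g_{2^{j-l}},\qquad u=\sum_j\varphi_jG_j.$$
Then $u$ is smooth and $|u|\le1$. If $y\in\operatorname{supp}\varphi_j$, every radius $t$ occurring in $G_j$ satisfies
$$4^{-\Lambda-1}\tau(y)\le t\le2^{-\Lambda}\tau(y).\tag{5}$$

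*Step 3. A one-sided bound for $u$.* Fix $y\in U(0,3)$ and write $\tau=\tau(y)$. Let $p$ be a minimizing polynomial for $\omega(y,\tau)$. Let $t$ satisfy (5), let $s=\theta\tau$, and let $y'\in U(y,\tau/2)$. Integrate (1) against $\rho_t(y'-\cdot)$, using (4) to bound the differences and the contribution of the complement of $F$. We get
$$\langle\xi(h),\Delta^k_{sh}g_t(y')\rangle\ge-s^k-C_\Lambda\tau^k(e(h)+\varepsilon).$$
On $U(y,5\tau/8)$ we have $|\nabla^{k+1}g_t|=|(g-p)*\nabla^{k+1}\rho_t|\le C_\Lambda/\tau$. Taylor's formula now yields
$$\langle\xi(h),\partial_h^kg_t(y')\rangle\ge-b(h),\qquad b(h):=1+C_\Lambda\big(\theta+\theta^{-k}(e(h)+\varepsilon)\big).\tag{6}$$
Choose $\theta$, and then $\varepsilon<\min(4^{-n}\varepsilon_0,\gamma(\xi))$, so that $\int b\,d\sigma\le2$.

If a real function satisfies $f''\ge-\beta$ on $[-d,d]$, with $\beta\ge0$, then Taylor's formula at $\pm d$ gives
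$$|f'(0)|\le2d^{-1}\sup|f|+\beta d/2.\tag{7}$$
For $k=2$, apply this to $\langle\xi(h),g_t-p\rangle$ along the direction $h$, with $d=\tau/4$. By (4) and (6),
$$|\langle\xi(h),\partial_h(g_t-p)(y)\rangle|\le C(\Lambda+b(h))\tau.$$

Suppose that $y$ lies in the supports of both $\varphi_j$ and $\varphi_{j'}$. Then $|j-j'|\le2$, so $\Lambda(G_j-G_{j'})$ is a sum of at most two differences $g_t-g_{t'}$ with radii satisfying (5). The factor $1/\Lambda$ cancels the factor $\Lambda$ in the preceding bounds. Thus
$$|(G_j-G_{j'})(y)|\le C\tau^k,$$
and, if $k=2$,
$$|\langle\xi(h),\partial_h(G_j-G_{j'})(y)\rangle|\le Cb(h)\tau.$$
Expand $\partial_h^ku(y)$ by the Leibniz rule. Since $\sum\varphi_j=1$, we may replace $G_j$ by $G_j-G_{j'}$ in all terms where $\varphi_j$ is differentiated. Together with (6), this proves
$$\langle\xi(h),\partial^k_hu\rangle\ge-Cb(h)\quad\text{on }U(0,3).\tag{8}$$

*Step 4. An $L^1$ bound.* Let $v=\chi u$, where $0\le\chi\le1$ is a fixed test function, equal to $1$ on $U(0,2)$ and supported in $U(0,5/2)$. If $k=2$, then (7) and (8) give $|\langle\xi(h),\partial_hu\rangle|\le Cb(h)$ on $U(0,5/2)$. For both values of $k$ we conclude that $\langle\xi(h),\partial_h^kv\rangle\ge-Cb(h)$. This function is supported in $U(0,5/2)$ and has integral zero. Therefore
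$$\int_S\int_{\mathbb R^n}|\langle\xi(h),\partial_h^kv\rangle|\,dy\,d\sigma\le C.\tag{9}$$

*Step 5. The contradiction.* Let $x\in U(x_i,r_i)$ and $r=2r_i$. Then
$$U(x_i,r_i)\subseteq U(x,r),\qquad U(x,3r)\subseteq U(x_i,7r_i).$$
Hence $\omega(x,r)>\Lambda r_i^k$ and $\omega(x,3r)\le196\Lambda r_i^k$. By (2), Lemma 3.2 applies and gives
$$\max_l|\psi_l(g;x,r)|\ge(c\Lambda-C)r^k.\tag{10}$$

On $U(x_i,7r_i)$ we have $v=u$ and $r_i\le\tau\le8r_i$. Thus only boundedly many of the functions $\Phi=\varphi_j\,\psi_l((\cdot-x)/r)$ are nonzero, and each is $(C/r)$-Lipschitz. The radii in the corresponding $G_j$ satisfy $t\le2^{3-\Lambda}r_i$. With $p$ minimizing on $U(x_i,8r_i)$, (3) gives
$$\Big|\int\langle\Phi,g-g_t\rangle\Big|=\Big|\int\langle\Phi-\Phi*\rho_t,\,g-p\rangle\Big|\le C2^{-\Lambda}\Lambda\,r^{n+k}.$$
So $|\psi_l(g-v;x,r)|\le Cr^k$, and (10) holds for $v$ as well.

We have shown that $\max_lT_{\psi_l}v\ge c\Lambda-C$ on $\bigcup_iU(x_i,r_i)$, a set of measure at least $c$. For large $\Lambda$, this contradicts (9) and Lemma 3.1. □

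The next lemma will remove the assumptions of boundedness and measurability.

**Lemma 3.3.** Let $g$ be an arbitrary mapping and $E\subseteq\mathbb R^n$ an arbitrary set.

(i) Assume that $\int e\,d\sigma<\gamma(\xi)$ and
$$\langle\xi(h),g(x+th)\rangle\ge-e(h)|g(x+th)|-L\qquad(x\in E,\ h\in S,\ 0<t<t_0).$$
Then $g$ is bounded near almost every point of $E$.

(ii) Assume that $g$ is bounded. Then there are a Borel mapping $\tilde g$ and a countable set $D$ such that the graphs of $g$ and $\tilde g$ have the same closure, and $(x,\tilde g(x))$ lies in the closure of the graph of $g|_E$ for all $x\in F:=\operatorname{cl}E\setminus D$. In particular, $g$ and $\tilde g$ have the same function $\omega$.

**Proof.** (i) Let $2\eta=\gamma(\xi)-\int e\,d\sigma$, and let $x_0$ be a point of outer density of $E$. Take $r<t_0$ so small that, for all $y\in U(x_0,r)$, every Borel subset of $U(y,r)\setminus E$ has measure at most $\eta|U(y,r)|$. Fix such a $y$ and write $h=(y-x)/|y-x|$. The set of $x\in U(y,r)\setminus\{y\}$ where
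$$\langle\xi(h),g(y)\rangle^-\le e(h)|g(y)|+L$$
fails is Borel and misses $E$. Averaging over $x$ gives
$$\gamma(\xi)|g(y)|\le\Big(\int e\,d\sigma+\eta\Big)|g(y)|+L,$$
so $|g(y)|\le L/\eta$.

(ii) For $x\in\operatorname{cl}E$, select the lexicographically least point over $x$ in the closure of the graph of $g|_E$. For other $x$, do the same with the graph of $g$. This selection is Borel. Choose a countable $D$ such that the graph of $g|_D$ is dense in that of $g$, and reset the selection to $g$ on $D$. The last assertion holds because $\omega$ is defined with open balls. □

## 4. Differentiability Almost Everywhere

From now on, $g:\mathbb R^n\to\mathbb R^m$ is arbitrary.

### 4.1 First and Second-Order Differentiability

**Definition 4.1.** Let $\Sigma(x)\subseteq S\times S'$ be the compact set of all limits of
$$\Big(\frac{z_i}{|z_i|},\ \frac{g(x+z_i)-g(x)}{|g(x+z_i)-g(x)|}\Big),\qquad z_i\to0,\quad\frac{|g(x+z_i)-g(x)|}{|z_i|}\to\infty.$$
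The *cone of infinite slopes* $\Gamma(x,h)$ is the smallest closed convex cone containing $0$ and all $a$ with $(h,a)\in\Sigma(x)$.

**Theorem 4.1.** At almost every $x$, either $g$ is Fréchet differentiable, or there is one vector $a\in S'$ that belongs to $\Gamma(x,h)$ for $\sigma$-almost every $h$.

**Proof.** Let $E$ be the set of points at which no such vector exists, and fix $x\in E$. For $a\in S'$, let $\zeta_a(h)$ be the metric projection of $-a$ onto the positive polar cone of $\Gamma(x,h)$. Since $\Sigma(x)$ is compact, $\zeta_a$ is Borel (Ref. 17, Chapter 14). Moreover,
$$|\zeta_a|\le1,\qquad\langle\zeta_a(h),a\rangle=-|\zeta_a(h)|^2,$$
and $\zeta_a(h)=0$ exactly when $a\in\Gamma(x,h)$. Hence there are a Borel set $H_a$ of positive measure and a neighborhood of $a$ such that $\langle\zeta_a,a'\rangle<0$ on $H_a$ for all $a'$ in that neighborhood.

Cover $S'$ by finitely many of these neighborhoods, and shrink the corresponding sets $H_a$ to disjoint sets of positive measure. Let $\xi_x$ equal $\zeta_a$ on $H_a$ and $0$ elsewhere. Then $\xi_x$ is a multiplier and
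$$\langle\xi_x(h),a\rangle\ge0\qquad\text{for all }(h,a)\in\Sigma(x).$$

By the Lindelöf property of $L^1(S;\mathbb R^m)$, countably many open balls, each with a multiplier $\xi$ as center and radius $\varepsilon(\xi)$, cover all multipliers. Splitting $E$ into countably many parts, we may assume that $\|\xi_x-\xi\|_{L^1}<\varepsilon(\xi)$ for one $\xi$ and all $x\in E$.

For compact $\Omega\subseteq S\times S'$, define the Borel function
$$e_\Omega(h)=\max\big(\{0\}\cup\{-\langle\xi(h),a\rangle:(h,a)\in\Omega\}\big).$$
Then $e_{\Sigma(x)}\le|\xi-\xi_x|$. Also, $e_\Omega\to e_{\Sigma(x)}$ pointwise as $\Omega$ shrinks to $\Sigma(x)$. Thus $\int e_\Omega\,d\sigma<\varepsilon(\xi)$ for some compact neighborhood $\Omega$ of $\Sigma(x)$. We can take $\Omega$ from a fixed countable family of finite unions of closed balls.

By Definition 4.1, there is an integer $L\ge|g(x)|$ such that
$$0<|y-x|<\tfrac1L,\quad|g(y)-g(x)|>L|y-x|\quad\Longrightarrow\quad\Big(\frac{y-x}{|y-x|},\frac{g(y)-g(x)}{|g(y)-g(x)|}\Big)\in\Omega.\tag{11}$$
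Splitting again, we may take $\Omega$ and $L$ independent of $x\in E$.

Condition (11) implies the inequality in (1) at $x$, with $k=1$ and $e=e_\Omega$. As $g$ is bounded on $E$, Lemma 3.3(i) applies. We may therefore assume that $g$ is bounded: work in countably many balls, set $g=0$ outside the ball in question, restrict $E$ to a smaller ball and increase $L$.

Take $\tilde g$ and $F$ from Lemma 3.3(ii). The hypotheses of (11) are open conditions and its conclusion is closed. So (11) holds for $\tilde g$ and all $x\in F$. Theorem 3.1 gives $\omega(x,r)=O(r)$ almost everywhere in $E$, and Lemma 2.1 completes the proof. □

**Remark 4.1.** For $m=1$, Theorem 4.1 is part of the classical theory (Refs. 4-5). If $g:\mathbb R^n\to\mathbb R^n$ is monotone, then $\Gamma(x,h)\subseteq\{a:\langle a,h\rangle\ge0\}$. The second alternative is then impossible, and we recover the theorem of Ref. 7 for such mappings.

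**Theorem 4.2.** Let $E$ be the set of points $x$ for which there are an affine mapping $p_x$ with $p_x(x)=g(x)$, an even Lipschitz multiplier $\xi_x$ and $L>0$ such that
$$\langle\xi_x(h),(g-p_x)(x+th)\rangle\ge-Lt^2\qquad(h\in S,\ 0<t<1/L).\tag{12}$$
Then $g$ is differentiable of order 2 at almost every point of $E$.

**Proof.** Split $E$ into countably many parts, now using the Lindelöf property in the uniform norm. We may assume that $\|\xi_x-\xi\|_\infty\le\varepsilon(\xi)$ for one multiplier $\xi$. We may also assume that one $L$ serves in (12) and bounds $|g(x)|$, $|\nabla p_x|$ and the Lipschitz constant of $\xi_x$.

Lemma 3.3(i) applies with $e\equiv\varepsilon(\xi)$. Localizing as before, we may assume that $g$ is bounded. Take $\tilde g$ and $F$ from Lemma 3.3(ii).

For $x\in F$, choose $x_i\in E$ with $(x_i,g(x_i))\to(x,\tilde g(x))$. Along a subsequence, $p_{x_i}$ tends to an affine $p$ with $p(x)=\tilde g(x)$, and $\xi_{x_i}$ tends uniformly to an even mapping $\xi'$. Passing to the limit, we obtain (12) for $\xi'$, $\tilde g$ and $p$. Adding the inequalities for $h$ and $-h$ gives
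$$\langle\xi'(h),\Delta^2_{th}\tilde g(x)\rangle\ge-2Lt^2.$$
Since $\|\xi'-\xi\|_\infty\le\varepsilon(\xi)$, the mapping $\tilde g$ satisfies (1) with $e\equiv\varepsilon(\xi)$. Apply Theorem 3.1 and Lemma 2.1. □

We can now answer the question of Section 1.

**Theorem 4.3.** Let $n\ge2$ and $k\in\{1,2\}$.

(i) Every mapping $g:\mathbb R^n\to\mathbb R^m$ is differentiable of order $k$ at almost every point where it has a convex $k$-approximation with a canceling recession cone.

(ii) Let $K\subseteq\mathcal M_k$ be a closed convex cone that is not canceling. Then there are a convex set $A$ with $A_\infty=K$ and a Borel mapping $g$ such that, at almost every point, $A$ is a $k$-approximation of $g$ but $g$ is not differentiable of order $k$.

**Proof.** (i) At such a point $x$, Proposition 2.1 provides a multiplier $\xi_x$. If $k=2$, it satisfies (12), and Theorem 4.2 applies.

If $k=1$, then $\langle\xi_x(h),g(x+th)-g(x)\rangle\ge-Lt$ for some $L$, all $h$ and all small $t$. By continuity of $\xi_x$, we have $\langle\xi_x(h),a\rangle\ge0$ for every $a\in\Gamma(x,h)$. Since $\gamma(\xi_x)>0$, this excludes the second alternative of Theorem 4.1.

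(ii) Let $V=K\cap(-K)$, and let $a\in S'$ belong to $K[h]$ for all regular $h$. Choose a linear functional $\ell$ that vanishes on $V$ and satisfies $\ell(M)\ge\operatorname{dist}(M,V)$ on $K$. Put
$$A=\{M+W:M\in K,\ W\in\mathcal M_k,\ |W|^2\le\ell(M)\}.$$
This set is convex and contains $K$.

Suppose that $t_i(M_i+W_i)$ converges, with $t_i\to0^+$ and $M_i,W_i$ as in the definition of $A$. Put $d_i=\operatorname{dist}(M_i,V)$. Then $|W_i|\le C\sqrt{d_i}$, so $t_i(d_i-C\sqrt{d_i})$ is bounded above. Hence $t_id_i$ is bounded and $t_iW_i\to0$. The limit therefore lies in $K$, which proves $A_\infty=K$.

Let $Z$ consist of $0$ and all $z$ for which $\dim V[z]$ is not maximal. This set is symmetric, and it is null because it lies in a proper algebraic set. We claim that $\mathbb R_+a\subseteq A[z]$ for $z\notin Z$. If $z/|z|$ is regular, this follows from $K\subseteq A$. Otherwise some $M\in K\setminus V$ has $M[z]=0$. For every $W$, the element $sM+W$ lies in $A$ when $s$ is large, so $A[z]=\mathbb R^m$.

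Let $D=\bigcup_{j\ge0}2^{-j}\mathbb Z^n$. Define $g=0$ outside $D$, and
$$g(y)=2^{-j(k-1/2)}a\quad\text{if $j\ge0$ is least with }y\in2^{-j}\mathbb Z^n.$$
For $x$ outside the null set $D+Z$, we have $g(x)=0$ and $g(x+z)\in A[z]$ for all $z$. By the Borel–Cantelli lemma, almost every $x$ also satisfies $\operatorname{dist}(x,2^{-j}\mathbb Z^n)\ge2^{-j}/j$ for all large $j$. When $k=2$, this gives $g'(x)=0$. Thus $A$ is a $k$-approximation almost everywhere.

Since $g$ vanishes on a dense set, its only possible Taylor polynomial is $0$. But for $x\notin D$, the points $y_j\in2^{-j}\mathbb Z^n$ nearest to $x$ satisfy $|g(y_j)|/|y_j-x|^k\ge c\,2^{j/2}$. □

### 4.2 Nonsingular Recession Cones and Efficient Solutions

Call a cone in $\mathcal M_1$ *nonsingular* if its nonzero elements are injective. Let $\mu(n)$ be the least $m$ for which $\mathcal M_1$ contains a nonsingular linear subspace that is not canceling. Consider the following statement.

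$(\mathrm D_{n,m})$ Every mapping from $\mathbb R^n$ to $\mathbb R^m$ is Fréchet differentiable at almost every point where it has a convex first-order approximation with a nonsingular recession cone.

**Theorem 4.4.** Let $n\ge2$.

(i) $(\mathrm D_{n,m})$ holds if and only if $m<\mu(n)$.

(ii) $2^{\lceil\log_2n\rceil}\le\mu(n)\le2n-2$. The lower bound is attained if $n\le8$ or $n-1$ is a power of two.

(iii) $(\mathrm D_{n,n})$ holds if and only if $n\notin\{2,4,8\}$.

**Proof.** Let $K$ be a nonsingular closed convex cone. All directions are then regular. If $a\in S'$ lies in $K[h]$ for all $h$, then for each $h$ there are $M,M'\in K$ with $a=Mh=M'(-h)$. Nonsingularity gives $M+M'=0$, so $M\in V=K\cap(-K)$. Thus $K$ is canceling if and only if $V$ is. Part (i) follows from Theorem 4.3, since a subspace that is not canceling remains so when the target space is enlarged.

Now let $V$ be a nonsingular subspace with a common vector $a$. The unique $M_h\in V$ with $M_hh=a$ is a continuous, odd, nonvanishing function of $h\in S$. The Borsuk–Ulam theorem gives $\dim V\ge n$. Restricting $(M,h)\mapsto Mh$, we obtain a bilinear mapping $\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ without zero divisors. By the Hopf–Stiefel theorem (Ref. 18), such a mapping requires $m\ge2^{\lceil\log_2n\rceil}$. By Refs. 19-20, it requires $m>n$ unless $n\in\{1,2,4,8\}$.

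For $n\le d$ with $d\in\{2,4,8\}$, regard $\mathbb R^n$ as a subspace of the complex numbers, quaternions or octonions. The left multiplications form a nonsingular subspace $V$ with $V[h]=\mathbb R^d$ for all $h$. Hence $\mu(n)\le d$.

For general $n$, we use a variant of the classical polynomial construction. Identify $\mathbb R^n$ with the real polynomials in one variable of degree less than $n$. The Wronskian $vz'-v'z$ has degree at most $2n-4$, and it vanishes only when $v$ and $z$ are linearly dependent. Hence the mappings
$$M_vz=(\langle v,z\rangle,\ vz'-v'z)\in\mathbb R^{2n-2}$$
form a nonsingular subspace, and $M_hh=(1,0)$ for all $h\in S$. Thus $\mu(n)\le2n-2$. Parts (ii) and (iii) follow. □

**Example 4.1.** Convexity cannot be omitted. The nonnegative multiples of the orthogonal $n\times n$ matrices form a closed nonsingular cone. This cone is a first-order approximation of every mapping from $\mathbb R^n$ to $\mathbb R^n$ at every point.

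Finally, let $\mathcal C\subseteq\mathbb R^m$ be a closed convex cone with nonempty interior, and let $f:\mathbb R^n\to\mathbb R^m$. The first-order sufficient condition for local efficiency in Theorem 3.4(i) of Ref. 3 asks for an approximation $A$ of $f$ at $x$ with
$$Mh\notin-\mathcal C\qquad\text{for all }h\ne0,\ M\in\operatorname{cl}A\cup(A_\infty\setminus\{0\}).\tag{13}$$

**Corollary 4.1.** Let $m<\mu(n)$. At almost every $x$ where (13) holds for some convex first-order approximation, $f$ is Fréchet differentiable and (13) already holds for $A=\{f'(x)\}$.

**Proof.** Since $0\in-\mathcal C$, condition (13) makes $A_\infty$ nonsingular, so Theorem 4.4 applies. At a point of differentiability, for each $h\ne0$ there are $M_i\in A$ with $M_ih\to f'(x)h$. This sequence is bounded, since otherwise some nonzero element of $A_\infty$ would annihilate $h$. Hence $f'(x)h\in(\operatorname{cl}A)[h]$, and (13) gives $f'(x)h\notin-\mathcal C$. □

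**Remark 4.2.** Corollary 4.1 covers, for instance, five variables and up to seven objectives. Some restriction on $m$ is necessary. Let $\phi:\mathbb C\to\mathbb C$ be continuous and nowhere real differentiable, and define $J:\mathbb R^4\to\mathbb R^5$ by $Jw=(w,-\sum w_i)$. Take $\mathcal C=\mathbb R^5_+$ and $f(x)=J(\phi(x),x)$. Then $\{z\mapsto J(\alpha z,z):\alpha\in\mathbb C\}$ is a convex first-order approximation satisfying (13) at every point, although $f$ is nowhere differentiable.
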